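\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\xA}{\x_{\mathcal A}}
\newcommand{\xE}{\x_{\mathcal E}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Higher-order under-approximating AE extensions\\ from the intermediate value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault and Putot under-approximate the robust range of a real-valued function $f$ over a box by means of an approximation function $g$, such as a Taylor--Lagrange expansion. Their proofs use continuous Skolem functions and Brouwer's fixed point theorem. We replace both by one application of the intermediate value theorem. Their general theorem is false as printed, already for Taylor expansions of polynomials, so we prove it with a corrected order of quantifiers. The correction is optimal: for continuous $g$, it certifies exactly the values that lie in the robust range of every continuous $f$ approximated by $g$. Their explicit formula for a main part plus a remainder follows unchanged, for continuous $f$ and without any assumption that the functions are elementary. We also give classes of approximation functions for which the printed under-approximation statement holds.
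\end{abstract}

\section{Introduction}

An under-approximation of the range of a function is a set of values that are certainly attained. When some inputs are disturbances and the others are controls, the relevant set is the robust range: the values that the controls can produce under every disturbance. Under-approximations of robust ranges serve to falsify safety properties and to certify that targets are reachable.

\citet{GP21} obtain higher-order under-approximations in two steps. Their main theorem, Theorem~4, transfers approximations of the robust range from an approximation function $g$ to the function $f$ of interest. Their Theorem~5 computes an under-approximation for $g$ when $g$ is a main part plus a remainder. Together, the two proofs call on three continuous Skolem functions and two fixed points.

These proofs solve an equation in the controls and follow the solution as a parameter varies. For a real-valued function it is enough to find one control at which the value is at most the target, and another at which it is at least the target. The two controls need not depend continuously on anything.

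\subsubsection*{Contents and contributions}

Theorem~4 of \citet{GP21} cannot be proved as printed, because it is false. We prove the strongest version of it that is valid for all continuous functions approximated by a given continuous $g$.
\begin{itemize}
\item Section~\ref{sec:background} recalls the printed statement, and refutes both its under-approximation half and its over-approximation half.
\item Section~\ref{sec:main} contains the simplified proof. Theorem~\ref{thm:main} is the corrected theorem, with its optimality. Theorem~\ref{thm:sum} recovers their Theorem~5 in full, together with the conclusion about $f$ that they draw from it. Corollary~\ref{cor:order2} is their order~2 method. Nothing from the later sections is used.
\item Section~\ref{sec:refinements} proves the printed under-approximation statement in several cases, including single arithmetic operations and the mean-value form.
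\item Section~\ref{sec:vector} shows that the order~2 method still yields inner boxes for vector-valued functions, without Skolem functions.
\end{itemize}

\subsubsection*{Related work}

The extensions of \citet{GP21} generalize the mean-value extensions of \citet{GP20}. They build on modal interval analysis \citep{Gardenes,Goldsztejn}, where it is classical to describe quantified ranges by min--max formulae and to distinguish the two orders of min and max. Later work treats arbitrary alternations of quantifiers \citep{GP23,GHP26}; a min--max formula appears in Remark~4 of the first of these papers.

The idea closest to our proof comes from over-approximation. The accuracy estimate for the remainder forms of \citet{CL84} rests on comparing a function with its main part at the extremal points of the main part; see also \citet{Neumaier} for Taylor forms. Without disturbances, Theorem~\ref{thm:sum} is essentially that comparison, and we do not claim it as a new idea. Our contribution is to show that it replaces the fixed point arguments in the robust setting, to determine exactly what it certifies for a general $g$, and to give the counterexamples. We know of no earlier correction or alternative proof of Theorem~4 of \citet{GP21}. Proposition~\ref{prop:mv} is a variant with disturbances of the multidirectional mean value inequality of \citet{Clarke}.

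\subsubsection*{Notations}

We keep close to the notations of \citet{GP21}. An interval $\z=[\underline z,\overline z]$ is empty when $\overline z<\underline z$. Throughout, $\x=\xA\times\xE\subseteq\R^m$ is a non-empty compact box, with center $c(\x)$ and vector of radii $r(\x)$. Its points are $x=(w,u)$. The disturbance $w$ always ranges over $\xA$, the controls $u,u^-,u^+$ over $\xE$, and the parameter $\xi$ over $\x$. In examples there is no disturbance, and $w$ is omitted.

\section{Background: robust ranges and approximation functions}
\label{sec:background}

\subsection{The printed statement}

The \emph{robust ranges} of $f:\x\to\R$ and $g:\x\times\x\to\R$ are
\begin{align*}
R(f)&=\{z \mid \forall w,\ \exists u,\ z=f(w,u)\},\\
R(g)&=\{z \mid \forall w,\ \forall\xi,\ \exists u,\ z=g(w,u,\xi)\}.
\end{align*}
The name AE refers to this pattern of universal quantifiers followed by existential ones. We say that $g$ \emph{approximates} $f$ if
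\[
\forall x\in\x,\ \exists\xi,\quad f(x)=g(x,\xi).
\]
The main instance is the Taylor--Lagrange expansion of $f\in C^{n+1}$ at $x^0\in\x$:
\begin{equation}
\label{eq:taylor}
g(x,\xi)=\sum_{i=0}^{n}\frac{D^if(x^0)(x-x^0)^i}{i!}+\frac{D^{n+1}f(\xi)(x-x^0)^{n+1}}{(n+1)!}.
\end{equation}

Theorem~4 of \citet{GP21} assumes that $g$ approximates $f$ and is \emph{elementary}. By the footnote to that theorem, this covers compositions of arithmetic operations and of the usual transcendental functions, hence all polynomials. The first conclusion is that every under-approximation of $R(g)$ is one of $R(f)$, that is,
\begin{equation}
\label{eq:printed}
R(g)\subseteq R(f).
\end{equation}
The second conclusion is the same for over-approximations, which amounts to the reverse inclusion. Continuity of $f$ is implicit: that paper deals with smooth functions, and its proof writes $f(x)=g(x,\xi(x))$ with $\xi(\cdot)$ continuous.

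\subsection{Why a correction is needed}

\begin{example}
\label{ex:under}
Let $f(u)=u^2-u^4$ on $[-1,1]$, so that $R(f)=[0,\frac14]$. Expansion~\eqref{eq:taylor} with $x^0=0$ and $n=2$ is
\[
g(u,\xi)=u^2-4\xi u^3 .
\]
For every $\xi$ we have $g(0,\xi)=0$ and $g(1,\xi)+g(-1,\xi)=2$. Hence $[0,1]\subseteq R(g)$, and \eqref{eq:printed} fails.

The step of the printed proof that fails is the existence of a continuous Skolem function $\xi\mapsto u(\xi)$, that is, of a continuous solution of $g(u(\xi),\xi)=z$. For $z=1$, any solution satisfies $u\neq0$ and $4\xi u^3=u^2-1\le0$. So $u(\xi)$ changes sign without vanishing.
\end{example}

\begin{example}
\label{ex:under2}
Inclusion~\eqref{eq:printed} also fails for $n=1$. On $[-1,1]^2$, let
\[
f(u)=5u_1^2+5u_2^2+u_1^4-6u_1^2u_2^2+u_2^4 ,
\]
whose Laplacian is $20$. Its expansion at $0$ is $g(u,\xi)=\frac12u^{\top}D^2f(\xi)u$. This vanishes at $u=0$, and its values at $(1,1)$ and $(1,-1)$ add up to $20$. Hence $10\in R(g)$. But $f$ is separately convex in the variables $u_1^2,u_2^2\in[0,1]$, with values $0,6,6,6$ at the four vertices, so $f\le6$.
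\end{example}

\begin{example}
\label{ex:over}
The reverse inclusion fails on Example~2 of \citet{GP21}, where $f(u)=u^3+u^2+u+1$ and $g(u,\xi)=1+u+u^2(3\xi+1)$ on $[-\frac14,\frac14]$. Both functions increase with $u$. Evaluating at the endpoints gives $R(f)=[\frac{51}{64},\frac{85}{64}]$ and $R(g)=[\frac{55}{64},\frac{81}{64}]$.
\end{example}

\section{AE extensions by bracketing}
\label{sec:main}

In $R(g)$ the control is chosen after $\xi$, whereas the $\xi$ that reproduces $f$ depends on the control. We remove this circularity by choosing two controls before $\xi$. For over-approximation, we quantify $\xi$ existentially. This gives the sets
\begin{align*}
B(g)&=\{z\mid \forall w,\ \exists u^-,u^+,\ \forall\xi,\ \ g(w,u^-,\xi)\le z\le g(w,u^+,\xi)\},\\
E(g)&=\{z\mid \forall w,\ \exists u,\ \exists\xi,\ \ z=g(w,u,\xi)\}.
\end{align*}

\begin{theorem}
\label{thm:main}
Let $g:\x\times\x\to\R$.
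\begin{enumerate}
\item[(i)] If $f$ is continuous and $g$ approximates $f$, then $B(g)\subseteq R(f)\subseteq E(g)$.
\item[(ii)] If $g$ is continuous, both bounds are optimal: $B(g)$ is the intersection, and $E(g)$ the union, of the sets $R(f)$ over all continuous $f$ that $g$ approximates.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z\in B(g)$, fix $w$, and take the corresponding $u^-,u^+$. The two inequalities hold for every $\xi$, in particular for those that reproduce $f(w,u^-)$ and $f(w,u^+)$. Thus
\[
f(w,u^-)\le z\le f(w,u^+),
\]
and $f(w,\cdot)$ takes the value $z$ on the segment from $u^-$ to $u^+$, by the intermediate value theorem. The inclusion $R(f)\subseteq E(g)$ is immediate from the definitions.

(ii) The functions $f_{\min}=\min_\xi g(\cdot,\xi)$ and $f_{\max}=\max_\xi g(\cdot,\xi)$ are continuous, and $g$ approximates both. Suppose that $z$ lies in both robust ranges. Given $w$, choose $u^-$ and $u^+$ with $f_{\max}(w,u^-)=z=f_{\min}(w,u^+)$. They show that $z\in B(g)$.

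If $z\in E(g)$, let $f(x)$ be the point nearest to $z$ in $g(x,\x)=[f_{\min}(x),f_{\max}(x)]$. Then $f$ is continuous, $g$ approximates it, and $z\in R(f)$.
\end{proof}

A continuous $g$ approximates each of its slices $g(\cdot,\xi)$, so (i) gives
\begin{equation}
\label{eq:slices}
B(g)\subseteq R(g).
\end{equation}
By (ii), the printed inclusion~\eqref{eq:printed} holds for all continuous $f$ approximated by $g$ if and only if $B(g)=R(g)$. The correction therefore loses nothing for any continuous $g$ for which the printed under-approximation statement is true.

When $g$ is a main part $\alpha$ plus a remainder $\beta$, as in~\eqref{eq:taylor}, the two controls can be read off from $\alpha$.

\begin{theorem}
\label{thm:sum}
Let $g(w,u,\xi)=\alpha(w,u)+\beta(w,u,\xi)$. Let $\cI_\alpha$ and $\cO_\beta$ be intervals with $\cI_\alpha\subseteq R(\alpha)$ and $\beta(\x\times\x)\subseteq\cO_\beta$, and put
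\[
\cI_g=[\underline\cI_\alpha+\overline\cO_\beta,\ \overline\cI_\alpha+\underline\cO_\beta].
\]
Then $\cI_g\subseteq R(f)$ for every continuous $f$ that $g$ approximates. If $g$ is continuous, then also $\cI_g\subseteq R(g)$.
\end{theorem}

The last assertion is Theorem~5 of \citet{GP21}, with ``elementary'' weakened to ``continuous''. The first is what they deduce from it through their Theorem~4.

\begin{proof}
Let $z\in\cI_g$; then $\cI_\alpha$ is non-empty. Given $w$, choose $u^-$ and $u^+$ with $\alpha(w,u^-)=\underline\cI_\alpha$ and $\alpha(w,u^+)=\overline\cI_\alpha$. For every $\xi$,
\[
g(w,u^-,\xi)\le\underline\cI_\alpha+\overline\cO_\beta\le z\le\overline\cI_\alpha+\underline\cO_\beta\le g(w,u^+,\xi).
\]
So $z\in B(g)$, and we conclude by Theorem~\ref{thm:main}(i) and~\eqref{eq:slices}.
\end{proof}

At order 2, the two controls are opposite corners of $\xE$.

\begin{corollary}
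\label{cor:order2}
Let $f:\R^m\to\R$ be $C^2$ and $x^0=c(\x)$. Suppose that $f(x^0)\in[\underline{f^0},\overline{f^0}]$ and that, componentwise, $|\nabla_uf(x^0)|\ge\underline\nabla_u$ and $|\nabla_wf(x^0)|\le\overline\nabla_w$. Let the interval $\cO_\beta$ contain $\frac12(x-x^0)^\top D^2f(\xi)(x-x^0)$ for all $x,\xi\in\x$. With
\[
\rho=\langle\underline\nabla_u,r(\xE)\rangle-\langle\overline\nabla_w,r(\xA)\rangle ,
\]
the interval $\z=[\overline{f^0}-\rho+\overline\cO_\beta,\ \underline{f^0}+\rho+\underline\cO_\beta]$ is contained in $R(f)$.
\end{corollary}

\begin{proof}
Let $u^+$ be a corner of $\xE$ that maximizes $\langle\nabla_uf(x^0),u\rangle$, and let $u^-$ be the opposite corner. For every $w$, the linear term $\langle\nabla f(x^0),x-x^0\rangle$ is at least $\rho$ at $x=(w,u^+)$ and at most $-\rho$ at $x=(w,u^-)$. By~\eqref{eq:taylor} with $n=1$,
\begin{equation}
\label{eq:corners}
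f(w,u^-)\le\underline z\quad\text{and}\quad f(w,u^+)\ge\overline z\qquad\text{for all }w.
\end{equation}
The intermediate value theorem concludes.
\end{proof}

This is Corollary~1 of \citet{GP21}. There the remainder is written $\frac12D^2f(x)(r(\x))^2$. We read this as the range of the Lagrange remainder, as their proof and their Example~3 do. Substituting the single vector $r(\x)$ would be unsound: it gives $[-1,3]$ for $u_1-u_2+u_1u_2$ on $[-1,1]^2$, whose maximum is $1$.

\begin{example}
In Example~\ref{ex:over}, take $\alpha(u)=1+u$, $\cI_\alpha=[\frac34,\frac54]$ and $\cO_\beta=[0,\frac7{64}]$. Theorem~\ref{thm:sum} gives $[\frac{55}{64},\frac{80}{64}]$, the interval found by \citet{GP21}. Using $u^\pm=\pm\frac14$ directly in Theorem~\ref{thm:main} gives $[\frac{55}{64},\frac{81}{64}]$, because the remainder then has to be bounded at these two controls only.
\end{example}

\section{Refinements: cases where the printed inclusion holds}
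\label{sec:refinements}

\subsection{Monotone and separated approximation functions}

For continuous $g$, the definitions and the intermediate value theorem give
\begin{align*}
R(g)&=\bigl[\max_w\max_\xi\min_u g,\ \min_w\min_\xi\max_u g\bigr],\\
B(g)&=\bigl[\max_w\min_u\max_\xi g,\ \min_w\max_u\min_\xi g\bigr].
\end{align*}
Passing from one to the other is thus an exchange of min and max. Here are cases in which the exchange is allowed.

\begin{proposition}
\label{prop:cases}
Let $g$ be continuous and satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] for each $w$, the functions $g(w,\cdot,\xi)$, $\xi\in\x$, have a common minimizer and a common maximizer;
\item[(b)] for each $w$, the functions $g(w,u,\cdot)$, $u\in\xE$, have a common minimizer and a common maximizer;
\item[(c)] $g$ is a sum, difference, product or quotient of two continuous functions $a(w,u)$ and $b(w,\xi)$, with non-vanishing denominator in the last case.
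\end{enumerate}
Then $R(g)\subseteq R(f)$ for every continuous $f$ that $g$ approximates.
\end{proposition}

Case (a) holds when $g$ is monotone in each control, in a fixed direction. Case (b) holds for~\eqref{eq:taylor} when $m=1$ and $n$ is odd. Together, the three cases cover every continuous function of one variable and every arithmetic operation on two variables. So \eqref{eq:printed} is true if ``elementary'' is given the narrow meaning of a single basic operation.

\begin{proof}
Let $z\in R(g)$ and fix $w$. By Theorem~\ref{thm:main}(i), it suffices to find $u^-,u^+$ as in the definition of $B(g)$. In case (a), take the common minimizer and maximizer. In case (b), call them $\xi^-$ and $\xi^+$, and choose $u^\pm$ with $g(w,u^-,\xi^+)=z=g(w,u^+,\xi^-)$.

In case (c), sums and differences fall under (a), and a quotient is a product with a reciprocal. A product is treated as in (a) unless $b(w,\cdot)$ takes both signs. If it does, it vanishes somewhere, which forces $z=0$. It is also non-zero somewhere, which forces $a(w,u)=0$ for some $u$. Take $u^-=u^+=u$.
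\end{proof}

\subsection{The mean-value form}

Examples~\ref{ex:under} and~\ref{ex:under2} refute~\eqref{eq:printed} for expansion~\eqref{eq:taylor} with $n=2$ and $n=1$. For $n=0$ the inclusion holds, for the function being expanded.

\begin{proposition}
\label{prop:mv}
Let $f:\R^m\to\R$ be $C^1$, let $x^0\in\x$, and let $g(x,\xi)=f(x^0)+\langle\nabla f(\xi),x-x^0\rangle$. Then $R(g)\subseteq R(f)$.
\end{proposition}

\begin{proof}
After translations, $x^0=0$ and $f(0)=0$. Fix $z\in R(g)$ and $w$. The function $M(t)=\max_uf(tw,tu)$ is continuous on $[0,1]$, and $M(0)=0$. For $t<1$, let the maximum be attained at $\xi=(tw,tu)$, which lies in $\x$ by convexity. Choose $v\in\xE$ with $\langle\nabla f(\xi),(w,v)\rangle=z$. For small $h>0$ we have $tu+hv\in(t+h)\xE$, so
\[
M(t+h)\ge f\bigl(\xi+h(w,v)\bigr)=M(t)+hz+o(h).
\]
The continuous function $M(t)-tz$ thus has non-negative lower right derivative on $[0,1)$, and is therefore non-decreasing. Hence $\max_uf(w,u)=M(1)\ge z$. The same argument for $-f$ and $-z$ gives $\min_uf(w,u)\le z$, and the intermediate value theorem applies.
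\end{proof}

\begin{remark}
Another repair is to \emph{assume}, for the given $f$, $w$ and $z$, that there are continuous maps $\xi(u)$ and $u(\xi)$ with $f(w,u)=g(w,u,\xi(u))$ and $g(w,u(\xi),\xi)=z$. The argument of \citet{GP21} then correctly shows that $f(w,\cdot)$ takes the value $z$. We do not simplify this conditional statement, which is equivalent to Brouwer's theorem. Indeed, for a polynomial map $\varphi:\x\to\x$, take $g(u,\xi)=\|u-\varphi(\xi)\|^2$, $f(u)=g(u,u)$, $z=0$, $\xi(u)=u$ and $u(\xi)=\varphi(\xi)$. The conclusion says that $\varphi$ has a fixed point. Approximation by Bernstein polynomials and compactness extend this to continuous $\varphi$.
\end{remark}

\section{Application to vector-valued functions}
\label{sec:vector}

The reachability algorithms of \citet{GP21} need boxes inside the image of a vector-valued function, and they justify these boxes with Skolem functions too. For the order~2 method, the inequalities~\eqref{eq:corners} suffice, because the two corners do not depend on $w$.

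In this section only, we use the Poincar\'e--Miranda theorem \citep{Miranda}: a continuous map $F:[0,1]^p\to\R^p$ has a zero if, for every $i$, $F_i\le0$ on the face $t_i=0$ and $F_i\ge0$ on the face $t_i=1$.

\begin{proposition}
Let $f:\R^m\to\R^p$ be $C^2$, and split the controls into blocks $u=(u_1,\ldots,u_p)$. Let $\z_i$ be the interval given by Corollary~\ref{cor:order2} for $f_i$, with $u_i$ as control and all other variables as disturbances. Then, for every $z\in\z_1\times\cdots\times\z_p$ and every $w$, there exists $u$ with $f(w,u)=z$.
\end{proposition}

\begin{proof}
Let $u_i^\pm$ be the corners used for $f_i$, and set $u_i(t)=(1-t_i)u_i^-+t_iu_i^+$. By~\eqref{eq:corners}, the map $F(t)=f(w,u(t))-z$ satisfies the hypotheses of the Poincar\'e--Miranda theorem.
\end{proof}

\section{Conclusion and future work}

For continuous real-valued functions, the explicit higher-order under-approximations of \citet{GP21} follow from two inequalities and the intermediate value theorem. They are unaffected by the failure of the general statement from which they were derived. For a general continuous approximation function, $B(g)$ is the largest set that can be certified from $g$ alone. It only requires bounds at two controls for each disturbance, and it remains to be seen how much precision this gains in reachability computations.

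\end{document}
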